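# The Communication Cost of Multitask Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multitask social learning, $K$ agents are governed by $C$ distinct truths among $H$ hypotheses, and no agent knows who shares its truth. Khammassi, Matta, and Sayed solve this problem with beliefs whose dimension is exponential in $K$. We determine how much communication the problem requires. Suppose that the global state is identifiable, $2\le C\le H/2$, and $K\ge 2C$. Then, for all $H$ and $K$ above an absolute constant, $\Theta\big(H\min\{K,\log\binom HC\}\big)$ bits per link are sufficient, and in the worst case necessary, for every agent to learn its truth. The cost therefore stops growing once the network has $\log\binom HC$ agents. We also show that, when each agent can distinguish its truth from the other truths, one $H$-dimensional belief and a short checksum place at least as much mass on the truth as the exponentially large belief. Finally, when only some of the agents' truths are identifiable, the cost can be exponential in $C$.**

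***Index Terms*—social learning, multitask decision-making, communication complexity, identifiability.**

## I. Introduction and Motivation

Social learning allows a network to solve a hypothesis test that none of its members could solve alone. Each agent updates a belief with private data and pools it with the beliefs of its neighbors [1]–[3]. When there is a single truth among $H$ hypotheses, a message has $H$ entries however large the network is. This is the property that makes the approach scalable.

In multitask decision-making (MDM), different agents have different truths. The methods in [4], [5] keep messages short, but they place conditions on the topology. In [4], the clusters must be aligned with densely connected communities. In [5], neighbors with different truths must have disjoint sets of indistinguishable hypotheses.

Khammassi, Matta, and Sayed [6] remove such conditions. Their agents know the number $C$ of clusters and form beliefs over all assignments of truths to the $K$ agents. These beliefs have roughly $\binom HC C^K$ entries, which confines the method to small networks. Factoring the belief over the agents reduces this to $KH$ numbers (see (12) below), but each message must then describe every agent. The question is whether messages have to grow with the network once the topological conditions are dropped.

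Communication has mostly been studied for a single truth. Beliefs can be quantized or compressed [7], [8], and Sundaram and Mitra [9] show that $H$ bits per message suffice, because the agents only need to intersect their sets of plausible hypotheses. With several truths this intersection may be empty. The network must instead find $C$ hypotheses that together explain all the agents.

Our approach starts from a consequence of identifiability. Apart from one degenerate case, the set of truths explains each agent *exactly once*. This is a linear condition, so the conditions of any number of agents can be merged into a single equation. We obtain four results.

1. Every identifiable state can be learned almost surely with messages whose size does not depend on $K$ (Theorem 1).
2. The total number of bits that a link must carry is $\Theta\big(H\min\{K,\log\binom HC\}\big)$. The lower bound allows interaction, randomization, and unlimited data (Theorem 2). This is our main result.
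3. After a local preliminary phase, an $H$-dimensional belief reproduces the belief of [6], conditioned on a set that contains the true state (Theorem 3).
4. Identifiability cannot be dropped. If agents may confuse $d$ of the truths, the cost grows like $H^d$, up to a factor $\log\binom HC$ (Theorem 4).

Several tools are borrowed. Jansen and Pieterse [10] sparsify exactly-one constraints through linear equations, and more general constraints through low-degree polynomials. Combined with our Lemma 1, their basis argument would give $O(H^2)$ bits. Their lower bounds are conditional and concern polynomial-time compression. Merging equations while preserving their bounded integer solutions is classical [11]. Linear combinations modulo a prime and reductions from set disjointness are used for distributed linear systems in [12]. The restarts in our algorithm follow [9], and our local test is a tournament in the style of Le Cam and Birgé [13].

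## II. Problem Formulation

We use the model of [6]. Let $\Theta$ be a set of $H$ hypotheses and let $1\le C<H$. For $s=(s_{(1)},\ldots,s_{(K)})\in\Theta^K$, let $\mathrm{Set}(s)$ be the set of its entries, and define

$$\mathcal S_C(\Theta)=\{s\in\Theta^K:\ |\mathrm{Set}(s)|=C\}.$$

The true state is $s^\star\in\mathcal S_C(\Theta)$, and $T=\mathrm{Set}(s^\star)$ is the *set of truths*. A *candidate* is a $C$-element subset of $\Theta$, and $M=\binom HC$ is the number of candidates. We write $\log$ for the logarithm in base two.

At time $i$, agent $k$ observes $\boldsymbol x_{k,i}\sim L_k(\cdot|s^\star_{(k)})$. Its likelihood models are private. It receives messages from a neighborhood $\mathcal N_k$ that contains $k$. The recursion of [6] is

$$\boldsymbol\mu_{k,i}(s)\propto\prod_{\ell\in\mathcal N_k}\Big[L_\ell(\boldsymbol x_{\ell,i}|s_{(\ell)})\,\boldsymbol\mu_{\ell,i-1}(s)\Big]^{a_{\ell k}},\qquad s\in\mathcal S_C(\Theta),\tag{1}$$

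where $A=[a_{\ell k}]$ is left-stochastic and $a_{\ell k}=0$ for $\ell\notin\mathcal N_k$.

The *indistinguishable set* of agent $k$ is

$$E_k=\{\theta\in\Theta:\ L_k(\cdot|\theta)=L_k(\cdot|s^\star_{(k)})\}.$$

A state $s\in\Theta^K$ is *consistent* if $s_{(k)}\in E_k$ for all $k$. An *instance* consists of the likelihoods and the true state. It is *identifiable* if $s^\star$ is the only consistent state in $\mathcal S_C(\Theta)$. No method can tell two consistent states apart, since they generate the same distribution of data. The conditions of [6, Theorem 1] imply identifiability.

**Shortlists.** The Chernoff information of agent $k$ is

$$\chi_k(\theta,\theta')=-\ln\min_{0\le\gamma\le1}\int L_k(x|\theta)^{1-\gamma}L_k(x|\theta')^{\gamma}\,dx.$$

It is symmetric, and it is positive exactly when the two distributions differ. Let $\boldsymbol\lambda_k(\theta)$ be the likelihood under $\theta$ of $n$ observations of agent $k$. For a threshold $\tau>0$, the *shortlist* of agent $k$ is

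$$\widehat E_k=\big\{\theta:\ \boldsymbol\lambda_k(\theta)>\boldsymbol\lambda_k(\theta')\text{ for all }\theta'\text{ with }n\chi_k(\theta,\theta')\ge\tau\big\}.\tag{2}$$

**Checksums.** By Bertrand's postulate, we can fix a prime $p$ with $M<p\le2M$. A *checksum* is a vector $u\in\mathbb F_p^{\Theta}$. For a candidate $S$, put $u(S)=\sum_{\theta\in S}u(\theta)$, and let $\mathcal Z(u)$ be the family of candidates with $u(S)=0$. The checksum of a set $E\subseteq\Theta$ is $u_E=C\mathbf 1_E-\mathbf 1_\Theta$. Since $u_E(S)=C(|E\cap S|-1)$ and $p>C$,

$$\mathcal Z(u_E)=\{S:\ |S|=C,\ |E\cap S|=1\}.\tag{3}$$

For any checksums $u,u'$, there is a $\kappa\in\mathbb F_p$ such that

$$\mathcal Z(u+\kappa u')=\mathcal Z(u)\cap\mathcal Z(u').\tag{4}$$

Indeed, a candidate with $(u(S),u'(S))\ne(0,0)$ satisfies $u(S)+\kappa u'(S)=0$ for at most one $\kappa$, and there are fewer than $p$ candidates. To *merge* $u$ and $u'$ is to form $u+\kappa u'$ with the first $\kappa$ that satisfies (4).

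**Summaries.** A *summary* of a family $\mathcal F$ of subsets of $\Theta$ has four parts:

- a checksum $u$ such that $\mathcal Z(u)$ consists of the candidates that meet every member of $\mathcal F$ exactly once;
- the union $U$ of all members;
- the union $R$ of the one-element members;
- the list $W$ of the distinct members with at least two elements, truncated to the first $C$ in a fixed ordering of the subsets of $\Theta$.

By (3), an agent can form a summary of its own shortlist. By (4), summaries of two families can be merged into a summary of their union, even if the families overlap. A summary occupies

$$H(\lceil\log p\rceil+C+2)\le H(\log M+C+4)\quad\text{bits}.\tag{5}$$

**The summary algorithm.** Epoch $j\ge1$ consists of the times $j^2<i\le(j+1)^2$. At its start, each agent computes (2) with $n=j^2$ and $\tau=j$, and forms a summary of $\{\widehat E_k\}$. At each step, it merges the summaries of its neighborhood. At the end of the epoch, it decides as follows.

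- If $|U|>C$, it takes the unique $S\in\mathcal Z(u)$ as the set of truths, and the element of $S\cap\widehat E_k$ as its own truth.
- If $|U|=C$, it takes $U$ as the set of truths. If $\widehat E_k$ has one element, it outputs that element. Otherwise, it selects one element from each set in $W$ so that these elements and $R$ cover $U$, and outputs the element selected from $\widehat E_k$.

When these rules are undefined, the decision is arbitrary. The agents need no identifiers, and they do not need to know $K$ or the graph.

**Communication cost.** Any message can be shortened by spreading it over time, so we measure the total traffic on a link. A *protocol* is a finite schedule of one-bit transmissions over directed links. The schedule may depend on $K,H,C$, and the graph. It is fixed in advance, so timing carries no information. Each transmitted bit and each final output may be any function of the agent's likelihoods, its whole observation stream, the bits it has received, and a shared random string.

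A protocol is *successful* if, on every identifiable instance, all agents output their own truths with probability at least $2/3$. Let $B(K,H,C)$ be the smallest $B$ such that every strongly connected graph on $K$ agents has a successful protocol with at most $B$ bits on each link.

## III. Main Results

The following two assumptions are in force throughout.

**Assumption 1 (Connected network)** *The matrix $A$ is primitive. In particular, the graph is strongly connected. Its diameter is denoted by $D$.* ■

**Assumption 2 (Observations)** *The observations are independent across agents and i.i.d. over time. The likelihoods of each agent are positive on its observation space and have finite Kullback-Leibler divergences from one another.* ■

We begin with the structure of identifiable instances and the accuracy of the shortlists.

**Lemma 1 (Exact explanation)** *Consider an identifiable instance, and let $U=\bigcup_kE_k$.*

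1) *If $U\ne T$, then $T$ is the only set of at most $C$ hypotheses that meets every $E_k$. Moreover, $E_k\cap T=\{s^\star_{(k)}\}$ for all $k$.*
2) *If $U=T$, then every agent with $|E_k|\ge2$ is alone in its cluster. There are at most $C$ such agents, and their sets $E_k$ are distinct.* ■

*Proof:* For 1), choose $\ell$ and $\theta\in E_\ell\setminus T$. Let $s^+$ be $s^\star$ with entry $\ell$ replaced by $\theta$. This state is consistent and has at least $C$ distinct entries. By identifiability, it has more than $C$.

Let $s\ne s^\star$ be consistent. Transform $s$ into $s^+$ by first setting entry $\ell$ to $\theta$ and then changing the other entries one at a time. Every state along the way is consistent and differs from $s^\star$, so none has exactly $C$ distinct entries. The number of distinct entries changes by at most one per step and ends above $C$. Hence $|\mathrm{Set}(s)|>C$.

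Now suppose that $|S|\le C$ and $S$ meets every $E_k$. Any selection $s_{(k)}\in E_k\cap S$ is a consistent state with at most $C$ distinct entries, so it equals $s^\star$. Thus $E_k\cap S=\{s^\star_{(k)}\}$ for all $k$, and $S=T$.

For 2), suppose that an agent with $|E_k|\ge2$ shares its truth with another agent. Moving it to another element of $E_k\subseteq T$ gives a second consistent state in $\mathcal S_C(\Theta)$, a contradiction. If two such agents had the same set, exchanging their truths would give the same contradiction. ■

**Lemma 2 (Shortlists)** *With probability at least $1-KHe^{-\tau}$,*

$$E_k\subseteq\widehat E_k\subseteq\{\theta:\ n\chi_k(s^\star_{(k)},\theta)<\tau\}\quad\text{for all }k.\tag{6}$$

*The sample size $n$ may depend on the agent.* ■

*Proof:* Apply Markov's inequality to $(\boldsymbol\lambda_k(\theta)/\boldsymbol\lambda_k(s^\star_{(k)}))^\gamma$ and optimize over $\gamma$. This gives

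$$\mathbb P\big[\boldsymbol\lambda_k(\theta)\ge\boldsymbol\lambda_k(s^\star_{(k)})\big]\le e^{-n\chi_k(s^\star_{(k)},\theta)}.$$

By a union bound, $s^\star_{(k)}\in\widehat E_k$ for all $k$ with probability at least $1-KHe^{-\tau}$. Assume that this event occurs. Rule (2) treats all members of $E_k$ alike, which gives the first inclusion. If $n\chi_k(s^\star_{(k)},\theta)\ge\tau$, then $\boldsymbol\lambda_k(s^\star_{(k)})>\boldsymbol\lambda_k(\theta)$. By the symmetry of $\chi_k$, this excludes $\theta$ from $\widehat E_k$. ■

**Theorem 1 (Truth learning with short messages)** *On every identifiable instance, almost surely, every agent running the summary algorithm outputs $T$ and its own truth in all but finitely many epochs. Each message has at most $H(\log M+C+4)$ bits.* ■

*Proof:* Since $\sum_jKHe^{-j}<\infty$, the Borel-Cantelli lemma shows that (6) holds in all but finitely many epochs. In epoch $j$, its right-hand side is $\{\theta:\chi_k(s^\star_{(k)},\theta)<1/j\}$, which equals $E_k$ for large $j$. The epochs also eventually last more than $D$ steps. From some epoch on, every agent therefore ends with a summary of $\{E_1,\ldots,E_K\}$.

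If $|U|>C$, part 1) of Lemma 1 gives $\mathcal Z(u)=\{T\}$ and $T\cap E_k=\{s^\star_{(k)}\}$, so the decision is correct.

If $|U|=C$, then $U=T$. By part 2), the sets in $W$ correspond one-to-one to the agents with $|E_k|\ge2$. The selections allowed by the decision rule then correspond one-to-one to the consistent states in $\mathcal S_C(\Theta)$. The only such state is $s^\star$. ■

Theorem 1 does not require the locally identifiable representatives of [6]. If every cluster has at least two agents, knowledge of $C$ is not needed either. In that case, the conclusion of part 1) of Lemma 1 always holds, because in part 2) all the sets $E_k$ are singletons. The agents can treat all $2^H$ subsets as candidates, merge the affine functions $S\mapsto|\widehat E_k\cap S|-1$ modulo a prime in $(2^H,2^{H+1}]$, and select the zero of smallest cardinality. This takes $(H+1)^2$ bits per message.

We now show that two summaries per link suffice in total, and that in large networks no protocol does better by more than a constant factor.

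**Theorem 2 (Communication cost)** *There are absolute constants $c>0$ and $H_0$ such that, for $H\ge H_0$, $2\le C\le H/2$, and $K\ge\max\{2C,32\}$,*

$$c\,H\min\Big\{K,\log\tbinom HC\Big\}\ \le\ B(K,H,C)\ \le\ 6H\min\Big\{K,\log\tbinom HC\Big\}.\tag{7}$$

*More precisely:*

1) *The upper bound is attained for every error probability $\delta>0$, without randomization and with finitely many observations.*
2) *On every graph, and for every split of the agents into groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, a successful protocol sends at least $2cH\min\{K,\log M\}$ bits between the groups.* ■

The proof uses the *unique disjointness bound* [14], [15]. Suppose that Alice holds $\alpha\in\{0,1\}^N$, Bob holds $\beta\in\{0,1\}^N$, and the two strings have at most one common 1. Deciding with probability at least $2/3$ whether they have one requires $c_0N$ bits of communication in the worst case, even with shared randomness. Here $c_0>0$ is an absolute constant.

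*Proof:* Take $H_0\ge32$.

*Step 1: Upper bound.* Let $\tau=\ln(KH/\delta)$. Each agent chooses its own $n$ so that $n\chi_k(\theta,\theta')\ge\tau$ whenever $\chi_k(\theta,\theta')>0$. By Lemma 2, $\widehat E_k=E_k$ for all $k$ with probability at least $1-\delta$.

Fix a root, a spanning tree directed toward it, and a spanning tree directed away from it. Merge the summaries along the first tree and broadcast the result along the second. The agents decide correctly, as in Theorem 1. Each link carries at most two summaries. Since $M\ge2^C$ and $M\ge H\ge32$, (5) bounds this by $6H\log M$ bits. Alternatively, forwarding all $K$ shortlists along the two trees costs at most $2KH$ bits per link.

*Step 2: Parameters for the lower bound.* Set

$$h=\lfloor H/4\rfloor,\qquad m=\lceil C/16\rceil,\qquad b=\Big\lfloor\min\Big\{\frac K{16m},\ \log_4\frac H{4m}\Big\}\Big\rfloor.$$

We have $m\le C-1$. Also $m\le C/16+1\le\min\{H,K\}/16$, so $b\ge1$. It follows that $\log_4\frac H{4m}\ge\max\{1,\log_4\frac H{4C}\}\ge\frac16\log\frac{eH}C$. Using $\log M\le C\log\frac{eH}{C}$ and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain

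$$mb\ge\tfrac1{192}\min\{K,\log M\}.\tag{8}$$

Choose the following $C$ disjoint *blocks* in $\Theta$:

- an index block $Y$, identified with $\{1,\ldots,h\}$;
- blocks $P_t=\{(t,w,w'):\ w,w'\in\{0,1\}^b\}$ for $t=1,\ldots,m$;
- $C-m-1$ blocks with one element each.

They fit in $\Theta$, because $h+m4^b+C\le H/4+H/4+H/2$.

*Step 3: The instance.* Alice and Bob hold binary arrays $\alpha_{jtr}$ and $\beta_{jtr}$, where $j\le h$, $t\le m$, and $r\le b$. Thus $N=hmb$. Each player controls one of the two groups of agents.

To *assign* a set $E$ to an agent means to let $L_k(\cdot|\theta)$ be Bernoulli$(2/3)$ for $\theta\in E$ and Bernoulli$(1/3)$ otherwise. If the agent's truth lies in $E$, then $E_k=E$ and its observations are Bernoulli$(2/3)$.

For each $t$, $r$, and $v\in\{0,1\}$, Alice assigns to one of her agents the set

$$\{j\in Y:\ \alpha_{jtr}=v\}\ \cup\ \{(t,w,w')\in P_t:\ w_r\ne v\}.\tag{9}$$

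Bob does the same with $\beta$ and $w'$ in place of $\alpha$ and $w$. Among the remaining agents, one is assigned each block and is called its *anchor*. One more is assigned

$$G=\{(t,w,w'):\ t\le m,\ w_r=w'_r=1\text{ for some }r\}.$$

All other agents are assigned $Y$. There are enough agents, since $2mb\le K/8$ and $4mb+C+1\le K$.

*Step 4: Identifiability.* Suppose that the arrays have exactly one common 1, in position $(j^\star,t^\star,r^\star)$. Let $S$ be a candidate that meets all the assigned sets. Because of the anchors, $S$ has exactly one element in each block. Denote its elements in $Y$ and $P_t$ by $j$ and $(t,w^t,w'^t)$.

Taking $v=w^t_r$ in (9) forces $\alpha_{jtr}=w^t_r$. Likewise, $\beta_{jtr}=w'^t_r$. Since $S$ meets $G$, the arrays have a common 1 with first index $j$. Hence $j=j^\star$, and this determines $S$.

Conversely, this $S$ meets every assigned set exactly once. For (9), exactly one of the conditions $\alpha_{j^\star tr}=v$ and $w^t_r\ne v$ holds. For $G$, only the element of $P_{t^\star}$ belongs to it. For the blocks, the claim is immediate. Give each agent, as its truth, the element in which $S$ meets its set. The anchors ensure that there are $C$ distinct truths, and the resulting instance is identifiable.

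*Step 5: Simulation.* Consider a successful protocol that sends $B'$ bits between the groups. Alice and Bob simulate it with $B'$ bits, feeding all agents independent Bernoulli$(2/3)$ observations. Each player knows the likelihoods of the agents it controls, so the simulation is defined for every input.

The player who controls the anchor of $Y$ then sends that agent's output $j$, replaced by $1$ if it lies outside $Y$. The same player sends the $mb$ entries of its array that have first index $j$. The other player announces whether there is a common 1 among these entries.

If the arrays have no common 1, the answer is always correct. If they have exactly one, Step 4 shows that $j=j^\star$ with probability at least $2/3$. Therefore

$$B'+\lceil\log h\rceil+mb+1\ge c_0hmb.$$

The added terms total at most $mb(\log h+3)$, which is at most $c_0hmb/2$ when $H_0$ is large enough. Thus $B'\ge c_0hmb/2$, and (8) proves 2). On a bidirectional path, only two directed links join the two halves, which gives the lower bound in (7). ■

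For large networks, (7) reads $B=\Theta(HC\log(H/C))$, compared with $O(H)$ for a single truth [9].

Theorem 2 also gives the cost of the stronger goal of [6], in which every agent learns all of $s^\star$. Once the agents know $T$ and their own truths, another $2K\lceil\log C\rceil$ bits per link suffice. Conversely, let all agents be locally identifiable, fix the truths of the larger group so that they cover $T$, and draw the other truths uniformly from $T$. With $B'$ bits crossing, the larger group recovers those truths with probability at most $2^{B'}C^{-\lfloor K/2\rfloor}$. In the range of Theorem 2, the cost of learning $s^\star$ is therefore

$$\Theta\big(H\min\{K,\log M\}+K\log C\big).$$

The summary algorithm waits until each agent has found $E_k$. Recursion (1) can be faster, because it pools weak evidence from many agents. We next show that short messages can retain this benefit.

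Each agent forms its shortlist once, from $n$ preliminary observations. Let $e_k$ be the indicator function of $\widehat E_k$. Let $\eta_k$ be any positive function on $\Theta$, such as $\eta_k=1$, or $\eta_k=\boldsymbol\lambda_k$ if the preliminary data are to be reused. Starting from $\boldsymbol\nu_{k,0}(\theta)\propto\eta_k(\theta)^{e_k(\theta)}$, the agents run traditional social learning with masked likelihoods:

$$\boldsymbol\nu_{k,i}(\theta)\propto\prod_{\ell\in\mathcal N_k}\Big[L_\ell(\boldsymbol x_{\ell,i}|\theta)^{e_\ell(\theta)}\,\boldsymbol\nu_{\ell,i-1}(\theta)\Big]^{a_{\ell k}},\qquad\theta\in\Theta.\tag{10}$$

In parallel, they merge the parts $u$ and $U$ of their summaries, obtaining $u_{k,i}$ and $U_{k,i}$. Agent $k$ then computes locally a belief about the set of truths:

$$\boldsymbol\rho_{k,i}(S)\propto\mathbf 1\{S\in\mathcal Z(u_{k,i}),\ S\subseteq U_{k,i}\}\prod_{\theta\in S}\boldsymbol\nu_{k,i}(\theta).$$

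A message consists of $H$ real numbers and at most $H(\log M+3)$ bits.

**Theorem 3 (No loss of belief)** *Let $C\ge2$ and $0<\delta<1$, and suppose that*

$$\chi=\min_k\ \min_{\theta\in T\setminus\{s^\star_{(k)}\}}\chi_k(s^\star_{(k)},\theta)>0.$$

*Take $\tau=\ln(KH/\delta)$ and $n\ge\tau/\chi$. Run (1) on the same observations as (10), starting from $\boldsymbol\mu_{k,0}(s)\propto\eta_k(s_{(k)})$. With probability at least $1-\delta$ over the preliminary observations, the following statements hold.*

1) *For all $k$, $\widehat E_k\cap T=\{s^\star_{(k)}\}$.*
2) *There is a set $\mathcal A\subseteq\mathcal S_C(\Theta)$ containing $s^\star$ such that, for all $k$, all $i\ge D$, and all subsequent observations,*

$$\boldsymbol\rho_{k,i}(\mathrm{Set}(s))=\frac{\boldsymbol\mu_{k,i}(s)}{\sum_{s'\in\mathcal A}\boldsymbol\mu_{k,i}(s')},\qquad s\in\mathcal A.\tag{11}$$

*In particular, $\boldsymbol\rho_{k,i}(T)\ge\boldsymbol\mu_{k,i}(s^\star)$. Whenever $s^\star$ is the unique maximizer of $\boldsymbol\mu_{k,i}$, the set $T$ is the unique maximizer of $\boldsymbol\rho_{k,i}$.* ■

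*Proof:* Work on the event (6). Statement 1) follows because $n\chi\ge\tau$.

For $i\ge D$, the support of $\boldsymbol\rho_{k,i}$ is the family $\mathcal C$ of candidates that meet every shortlist exactly once and are contained in the union of the shortlists. For $S\in\mathcal C$, define the state $s^S$ by $S\cap\widehat E_\ell=\{s^S_{(\ell)}\}$. Each element of $S$ lies in some shortlist, so $\mathrm{Set}(s^S)=S$. Thus $S\mapsto s^S$ is an injection from $\mathcal C$ into $\mathcal S_C(\Theta)$. Let $\mathcal A$ be its image. By 1), $T\in\mathcal C$ and $s^T=s^\star$.

Define

$$g_{\ell k,i}(\theta)=[A^i]_{\ell k}\ln\eta_\ell(\theta)+\sum_{j=1}^i[A^{i-j+1}]_{\ell k}\ln L_\ell(\boldsymbol x_{\ell,j}|\theta).$$

Unrolling (1) and (10) gives

$$\boldsymbol\mu_{k,i}(s)\propto\exp\sum_{\ell=1}^Kg_{\ell k,i}(s_{(\ell)}),\qquad\boldsymbol\nu_{k,i}(\theta)\propto\exp\sum_{\ell=1}^Ke_\ell(\theta)g_{\ell k,i}(\theta).\tag{12}$$

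For $S\in\mathcal C$, we have $\sum_{\theta\in S}e_\ell(\theta)g_{\ell k,i}(\theta)=g_{\ell k,i}(s^S_{(\ell)})$. All candidates have the same size, so the normalization of $\boldsymbol\nu_{k,i}$ contributes the same factor to each. Hence $\prod_{\theta\in S}\boldsymbol\nu_{k,i}(\theta)$ is proportional to $\boldsymbol\mu_{k,i}(s^S)$ on $\mathcal C$. Normalizing gives (11), and the last two claims follow. ■

The condition $\chi>0$ holds under the assumptions of [6, Theorem 1]. By Lemma 1, it also holds in every identifiable instance whose clusters all have at least two agents.

The preliminary phase only has to separate the truths from one another. False hypotheses may stay on the shortlists, and the evidence against them is pooled by (10). When all clusters have at least two agents, its length is also asymptotically the least possible. Changing the truth of the agent that attains $\chi$ gives another state of $\mathcal S_C(\Theta)$, which differs from $s^\star$ only in that agent's data. By Chernoff's theorem [16], even a fusion center needs $(1-o(1))\ln(1/\delta)/\chi$ observations per agent to separate these two states with both error probabilities at most $\delta\to0$.

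We finally consider instances in which only some agents can learn. For $1\le d\le C$, an instance has *ambiguity at most $d$* if $T$ is the only set of at most $C$ hypotheses that meets every $E_k$, and $|E_k\cap T|\le d$ for all $k$. An agent is *resolvable* if $|E_k\cap T|=1$. Under (1), the beliefs on inconsistent states vanish [6, Eq. (11)], so every resolvable agent learns its truth. The next theorem shows that this additional guarantee is expensive.

**Theorem 4 (Partial identifiability)** *Let $1\le d\le C\le H/2$ and $q=\lfloor(H-C)/d\rfloor+1$. Consider protocols under which, on every instance of ambiguity at most $d$, all resolvable agents output their truths with probability at least $2/3$.*

1) *On every strongly connected graph, $2\binom Hd(\log M+2)$ bits per link suffice.*
2) *If $K\ge2q^d+C$, then at least $c_0q^d-d\lceil\log q\rceil-2$ bits must cross every split of the agents into groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$.* ■

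*Proof:* For 1), we use the polynomial encoding of [10]. On candidates, define

$$f_E(S)=\prod_{j=1}^d(|E\cap S|-j)\pmod p.$$

Since $p>C$, this vanishes exactly when $1\le|E\cap S|\le d$. It is a linear combination of the functions $\mathbf 1\{J\subseteq S\}$ with $|J|\le d$. Moreover,

$$\sum_{I\supseteq J,\ |I|=d}\mathbf 1\{I\subseteq S\}=\binom{C-|J|}{d-|J|}\mathbf 1\{J\subseteq S\},$$

and the binomial coefficient is invertible modulo $p$. Thus $f_E$ is specified by $\binom Hd$ coefficients in $\mathbb F_p$. The argument for (4) applies to arbitrary functions on candidates. The agents can therefore merge the functions $f_{E_k}$ along two trees, as in Step 1 of Theorem 2. The only common zero is $T$, and each resolvable agent outputs the element of $E_k\cap T$.

For 2), choose disjoint blocks $V_1,\ldots,V_d$ of size $q\ge2$, with union $V$. Choose $C-d$ further blocks of one element, with union $F$. They fit because $dq+C-d\le H$. Index the strings $\alpha$ and $\beta$ by the $q^d$ sets $J\subseteq V$ that have one element in each $V_t$.

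For each $J$, Alice assigns to one of her agents the set $V$ if $\alpha_J=1$, and $V\setminus J$ otherwise. Bob does the same with $\beta$. Each block receives an anchor, and all remaining agents are assigned $V$.

A set of at most $C$ hypotheses that meets all the blocks has the form $F\cup J$. It meets $V\setminus J'$ exactly when $J\ne J'$. It therefore meets all the assigned sets exactly when $\alpha_J=\beta_J=1$.

Suppose that there is a unique such set $J^\star$. Give each agent any truth in the intersection of its set with $F\cup J^\star$. This instance has ambiguity at most $d$. Its anchors are resolvable, and their truths reveal $J^\star$. The players simulate the protocol as in Step 5 of Theorem 2, exchange the outputs of the anchors of $V_1,\ldots,V_d$ with $d\lceil\log q\rceil$ bits, and verify the result with two more bits. The unique disjointness bound gives 2). ■

Since $q>H/(2d)$, the cost in large networks lies between $\Omega(H^d)$ and $O(H^d\log M)$ for fixed $d$. Theorem 2 shows that the factor $\log M$ is needed for $d=1$ and $C\ge2$, because its hard instances have ambiguity one. We do not determine this factor for $d\ge2$. For $d=C$, the lower bound is of order $\lfloor H/C\rfloor^C\ge2^C$. Hence no method whose traffic is polynomial in $H$ and independent of $K$ can match (1) on all partially identifiable instances.

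These results concern communication. Merging and decoding enumerate the $M$ candidates, which takes time independent of $K$ but exponential in $C$. Polynomial-time decoding of all identifiable instances is unlikely. Given a 3-CNF formula with a unique satisfying assignment, create a block for the two values of each variable and a block for the satisfying local assignments of each clause. Give each block an anchor, and tie each clause to its variables by sets of the form (9). As in Step 4, the instance is identifiable and $T$ encodes the assignment. Computing $T$ from the sets $E_k$ in polynomial time would thus imply NP = RP [17].

## IV. Illustrative Examples

Consider four agents on the path 1–2–3–4, with $\Theta=\{1,\ldots,5\}$, $C=2$, and $s^\star=(1,1,2,2)$. Let

$$E_1=\{1,3\},\qquad E_2=\{1,4\},\qquad E_3=\{2,4\},\qquad E_4=\{2,5\}.$$

No agent can identify its truth alone, so the representatives required in [6] do not exist. Agents 2 and 3 are neighbors with different truths and overlapping sets, so the condition of [5] also fails. Nevertheless, $\{1,2\}$ is the only pair that meets all four sets, and it meets each once. The instance is therefore identifiable.

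Here $M=10$ and $p=11$. One checksum for the whole network is

$$u_{E_1}+2u_{E_2}+2u_{E_3}+u_{E_4}=(0,0,7,2,7)\pmod{11}.$$

The only two entries that add up to zero are the first two. Each agent thus recovers $T=\{1,2\}$ from five numbers modulo 11, and reads its own truth from $E_k\cap T$.

Table I compares message sizes, using the smallest admissible prime. Its first row is the example for which [6] reports about 24.5 KB per message.

TABLE I: Size of one message.

| $(K,H,C)$ | Recursion (1) | Factored form (12) | Theorem 3 | Theorem 1 |
|---|---|---|---|---|
| $(10,3,2)$ | 3066 reals | 30 reals | 3 reals and 12 bits | 21 bits |
| $(100,10,3)$ | about $6\times10^{49}$ reals | 1000 reals | 10 reals and 80 bits | 120 bits |
| $(10^4,20,4)$ | over $10^{6024}$ reals | $2\times10^5$ reals | 20 reals and 280 bits | 380 bits |
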